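# A Sharp Depth Threshold for Worst-Case Rank Collapse in Gaussian-Initialized Deep Linear Q-Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2021) observed that bootstrapping lowers the effective rank of a value network's features, and proposed deep linear networks trained by gradient flow as an explanation. We study how much rank this model can lose. Consider a scalar-output linear network of fixed depth $N$, with square hidden layers of width $d\to\infty$ and a bounded value function. If the hidden layers are balanced, as Kumar et al. assume, no singular value of the features ever passes its initial neighbours. If the hidden layers are Gaussian and the output layer starts at zero, there is a sharp threshold at five layers. For $N=3,4$, with high probability, the effective rank stays $\Omega(d)$ on every problem. For every $N\ge5$ and $\varepsilon>0$, with high probability, there is a finite offline problem on which fitted Q-iteration with exact fits converges to $Q^*$ with effective rank at most $\varepsilon d$. Regression onto the same $Q^*$ from the same weights keeps effective rank $\Omega(d)$. This problem depends on the initialization. A problem chosen in advance forces the same collapse at some iteration. We do not bound the number of actions or iterations in either example.

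## 1 Introduction

Value-based deep reinforcement learning fits a network to targets computed from its own earlier predictions. Kumar et al. (2021) found that the features of such a network can lose most of their effective rank, while supervised regression preserves it. They named the effect *implicit under-parameterization*.

One of their explanations uses a deep linear Q-network whose hidden layers are balanced. They derive an equation for the singular values under gradient flow. They then replace each fitting iteration by a surrogate problem that penalizes effective rank, and argue that the losses of rank accumulate. This leaves open what the flow itself can do. Effective rank can fall for a trivial reason, namely that one singular value diverges together with the values. We ask whether bootstrapping can remove almost all of the rank *while the values stay bounded*.

The answer depends on the initialization and on the depth. Balancedness, which was adopted to simplify the analysis, rules out accumulation at every depth. Gaussian layers are not balanced, and their imbalance lets training alter a constant fraction of the spectrum. Whether that suffices for a collapse is decided by a comparison between two laws from random matrix theory.

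Our main contribution is the exact threshold for square Gaussian hidden layers, a zero initial output layer and gradient flow. With three or four layers, a constant fraction of the rank survives every sequence of targets, whenever the current value function is bounded. With five or more layers, a worst-case offline problem drives that fraction below any given constant. The example is realizable, its training inputs are isotropic, every regression is solved exactly, and the values converge to $Q^*$. It separates bootstrapping from supervised regression without a surrogate objective, gradient noise or divergence.

## 2 Preliminaries

**Fitted Q-iteration.** Each state-action pair of an MDP with discount $\gamma\in(0,1)$ has an input vector $x(s,a)\in\mathbb R^d$. Action sets may depend on the state. Given a fixed set of transitions $(s,a,r,s')$, iteration $k$ of fitted Q-iteration (FQI) freezes the targets $r+\gamma\max_{a'}Q_{k-1}(s',a')$. It then runs gradient flow on the squared error, starting from the current weights. *Exact FQI* runs each flow to convergence.

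**The network.** There are $N=L+1\ge3$ layers, with weights $z=(W_1,\dots,W_L,w)$, where $W_j\in\mathbb R^{d\times d}$ and $w\in\mathbb R^d$. Put
$$P_0=I,\quad P_j=W_j\cdots W_1,\quad W_\phi=P_L,\quad \theta=W_\phi^\top w,\quad Q(s,a)=\langle\theta,x(s,a)\rangle .$$
Following Kumar et al., we study the effective rank of the feature map $W_\phi$. For $\delta\in(0,1)$ and singular values $\sigma_1\ge\dots\ge\sigma_d$,
$$\operatorname{srank}_\delta(W_\phi)=\min\Big\{k:\sum_{i\le k}\sigma_i\ge(1-\delta)\sum_{i\le d}\sigma_i\Big\}\ \ge\ (1-\delta)\frac{\|W_\phi\|_*}{\|W_\phi\|}.\tag{1}$$
Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. We write $|\cdot|$ for the Euclidean norm.

**The dynamics.** Let $b_j=W_{j+1}^\top\cdots W_L^\top w$. Gradient flow on any loss that depends on $z$ through $\theta$ has the form
$$\dot z=X_{u(t)}(z),\qquad X_u=\nabla_z\langle\theta,u\rangle=\big((b_j(P_{j-1}u)^\top)_{j\le L},\ P_Lu\big).\tag{2}$$
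We call any solution of (2) a *training trajectory*. This covers FQI on every MDP and dataset, with any training time per iteration. Along it, $\dot\theta=Ku$, where
$$K=P_L^\top P_L+\sum_{j=1}^L|b_j|^2P_{j-1}^\top P_{j-1},\qquad \|W_1\|^2K\succeq|\theta|^2I.\tag{3}$$
The inequality follows from $\theta=W_1^\top b_1$. With $W_{L+1}=w^\top$, the matrices
$$D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top,\qquad 1\le j\le L,$$
are constant along training trajectories (Arora et al., 2018; Du et al., 2018).

An initialization is *balanced* if $D_j=0$ for $j<L$. It is *Gaussian* if $w=0$ and the entries of the $W_j$ are independent $\mathcal N(0,1/d)$. "With high probability" means with probability tending to one as $d\to\infty$, with $N$ fixed.

## 3 The Limits of Implicit Under-Parameterization

We begin with the setting of Kumar et al., where a short interlacing argument controls the whole spectrum.

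> **Theorem 3.1 (Balanced layers).** From a balanced initialization with output layer $w_0$, every training trajectory satisfies
> $$\sigma_{i+1}(0)\le\sigma_i(t)\le\sigma_{i-1}(0),\qquad \sigma_1(t)^{2/L}\le\sigma_1(0)^{2/L}+|w_0|^2+|\theta(t)|^{2/N},$$
> where $\sigma_0=\infty$ and $\sigma_{d+1}=0$. If the hidden layers start orthogonal and $w_0=0$, then at all times
> $$\operatorname{srank}_\delta(W_\phi)\ge(1-\delta)d-\delta\big(1+|\theta|^{2/N}\big)^{L/2}.$$

Neither the number of iterations nor the accumulated temporal-difference error appears in these bounds. The cumulative decrease that Kumar et al. obtain for their surrogate (their Proposition 4.2) therefore does not carry over to the balanced flow with bounded values.

The next two theorems give the threshold for Gaussian layers.

> **Theorem 3.2 (At most four layers).** Let $N\in\{3,4\}$ and $B>0$. There is $c=c(B)>0$ such that, with high probability over the Gaussian initialization, every point of every training trajectory with $|\theta|\le B$ satisfies
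> $$\operatorname{srank}_\delta(W_\phi)\ge c(1-\delta)d.$$

For a unit vector $\theta^*$, an *offline problem for $\theta^*$* is a finite deterministic MDP and a dataset with three properties:

- The dataset has $2d$ transitions, with inputs $\pm e_1,\dots,\pm e_d$.
- All inputs and rewards have norm at most $2/\gamma$.
- $Q^*(s,a)=\langle\theta^*,x(s,a)\rangle$ for every pair $(s,a)$.

The feature matrix on such a dataset has the same effective rank as $W_\phi$.

> **Theorem 3.3 (At least five layers).** Fix $N\ge5$ and $\varepsilon,\delta,\gamma\in(0,1)$. For each $d$, fix a unit vector $\theta^*$, and use the Gaussian initialization.
>
> **(a)** With high probability there is an offline problem for $\theta^*$, depending on the initialization, on which exact FQI keeps $|\theta|\le3$ and converges to weights with
> $$\theta=\theta^*,\qquad\operatorname{srank}_\delta(W_\phi)\le\varepsilon d.$$
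>
> **(b)** For each large $d$ there is an offline problem for $\theta^*$, independent of the initialization, on which the following holds with high probability. Exact FQI keeps $|\theta|\le3$, converges to $Q^*$, and has $\operatorname{srank}_\delta(W_\phi)\le\varepsilon d$ at the end of some iteration.
>
> **(c)** With high probability, gradient-flow regression onto $Q^*$ on the same dataset converges to $\theta=\theta^*$. It has $\operatorname{srank}_\delta(W_\phi)\ge c(1-\delta)d$ at all times, where $c=c(N)>0$.

### 3.1 Understanding the Threshold

**Why five layers?** The last hidden layer cannot lose rank, because $W_LW_L^\top$ equals its initial value plus $ww^\top$. A collapse must come from the layers below it. If two consecutive layers have product zero, their total squared Frobenius norm equals the nuclear norm of their imbalance $D_j$. For Gaussian layers the first quantity is about $2d$ and the second is at most about $\sqrt2\,d$, so two layers are too few. We show that three suffice. Together with the last hidden layer and the output layer, this makes five.

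**Does the collapse come from growing weights?** No. In Theorem 3.3 all operator norms are bounded independently of $d$ (Lemma A.1). The rank falls because most singular values approach zero.

## 4 Theoretical Analysis of the Collapse

Theorems 3.1, 3.2 and 3.3(c) are proved in Appendix A. This section proves Theorem 3.3(a,b), so $L\ge4$ and the initialization is Gaussian. Let $\mathcal M$ be the set of weights with $w=0$, invertible hidden layers, and the same $D_1,\dots,D_L$ as the initialization.

**Proof strategy.** We show that **(1)** $\mathcal M$ contains collapsed weights, **(2)** a training trajectory reaches such weights, and **(3)** an offline problem makes FQI follow that trajectory.

### 4.1 The Conservation Laws Permit a Collapse

> **Proposition 4.1.** There is $\kappa=\kappa(L)>0$ such that, for fixed $\varepsilon\in(0,1)$, with high probability $\mathcal M$ contains a point at which $\sum_{i>\varepsilon d}\sigma_i<1$ and at least $\varepsilon d/10$ singular values exceed $\kappa$.

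Appendix B groups most eigenvalues of the $D_j$ into $2\times2$ blocks. In each block, three consecutive layers have product zero.

### 4.2 Training Can Reach the Collapsed Weights

> **Proposition 4.2.** With high probability, $\mathcal M$ has exactly $2^L$ connected components, distinguished by the signs of $\det P_1,\dots,\det P_L$. They are carried to one another by maps that preserve the singular values of $W_\phi$.

> **Proposition 4.3.** For large $d$, almost surely, a dense subset of the initialization's component of $\mathcal M$ is reachable by training trajectories along which the hidden layers stay invertible and $|\theta|<1$.

The proofs are in Appendices C and D.

### 4.3 Bootstrapping Can Follow the Trajectory

Let $p:[0,1]\to\mathbb R^d$ be absolutely continuous with $p(0)=0$. Its *lift* from an initialization is the solution of $\dot z=X_{K^{-1}\dot p}(z)$, along which $\theta=p$. Retracing $p$ retraces its lift. If $K\succ0$ along a lift, Grönwall's inequality shows that the lift depends continuously on the initialization and on $\dot p\in L^1$.

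Call $p$ *admissible* if $p(1)=\theta^*$ and $0<|p|<5/2$ on $(0,1]$. By (3) and Lemma A.1, an admissible path has a lift with $K\succ0$ from every initialization with invertible hidden layers and $w=0$.

> **Proposition 4.4.** Let $d\ge4$ and $\eta>0$, let $p$ be admissible, and let $\mathcal Z$ be a compact set of such initializations. There is an offline problem for $\theta^*$ on which, from every point of $\mathcal Z$, exact FQI keeps $|\theta|\le3$ and converges to $Q^*$. Its iterates pass within $\eta$ of every point of the lift, and converge to within $\eta$ of its endpoint.

The proof is in Appendix E.

**Proof of Theorem 3.3(a).** With high probability $\|D_j\|\le5$ for all $j$, by Fact B.1. The conditions in Proposition 4.1 are open. By Propositions 4.2 and 4.3, a training trajectory therefore reaches a point of $\mathcal M$ that satisfies them.

From that point, regress $\theta$ onto a top right singular vector $y$ of $W_\phi$. By Lemma A.2, this moves the weights a distance $O(1)$. Then lift a great-circle arc from $y$ to $\theta^*$. On the arc, (3) and Lemma A.1 bound $K$ below by a constant, so this lift also has length $O(1)$.

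These two moves change $W_\phi$ by $O(1)$ in Frobenius norm, hence by $O(\sqrt d)$ in nuclear norm. At the endpoint,
$$\sum_{i>\varepsilon d}\sigma_i=O(\sqrt d),\qquad\sum_i\sigma_i\ge\kappa\varepsilon d/10-O(\sqrt d).$$
For large $d$, the endpoint lies in the open set
$$\mathcal C=\Big\{z:\sum_{i>\varepsilon d}\sigma_i<\delta\sum_i\sigma_i\Big\},$$
on which $\operatorname{srank}_\delta\le\varepsilon d$.

Along the whole trajectory $K\succ0$ and $|\theta|\le2$, so the trajectory is the lift of its own $\theta$-path. Perturb that path slightly so that it is admissible and begins with a short segment in direction $\theta^*$. Its lift still ends in $\mathcal C$. Now apply Proposition 4.4. ∎

**Proof of Theorem 3.3(b).** For each path just constructed, the initializations whose lifts end in $\mathcal C$ form an open set. The union of these sets has probability $1-o(1)$. Choose a compact subset $\mathcal Z$ of the union with probability $1-o(1)$, and cover it using finitely many paths $p_1,\dots,p_n$.

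These paths share an initial segment $[0,\eta\theta^*]$ for some $\eta>0$. Follow $p_1$, retrace it to $\eta\theta^*$, follow the rest of $p_2$, retrace, and continue until the end of $p_n$. The resulting path is admissible, and its lift from every point of $\mathcal Z$ visits $\mathcal C$. By compactness, the lifts enter $\mathcal C$ with a uniform margin. Apply Proposition 4.4 with a smaller tolerance. ∎

## 5 Related Work

After Kumar et al. (2021), Kumar et al. (2022) derived an implicit regularizer for noisy temporal-difference updates, and Gulcehre et al. (2022) tested empirically how rank relates to performance. Lyle et al. (2022) showed that features vanish in a reward-free model with many output heads. Varre et al. (2024) obtained rank deficiency in two-layer linear networks from label noise. Our example has one output, no noise and a nonzero limiting value function.

In the other direction, Tang and Munos (2023) proved non-collapse for a two-time-scale dynamics. Yaras et al. (2023) showed that training from orthogonal weights acts in a low-dimensional subspace, which is close to the orthogonal case of Theorem 3.1. Lewandowski et al. (2025) proved that deep diagonal linear networks remain trainable across tasks, and gave experiments for general linear networks. We know of no earlier depth threshold for the rank reachable from Gaussian weights.

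Several of our tools are borrowed. Marcotte et al. (2023) used control theory to count the conservation laws of gradient flows, and Proposition 4.3 follows that viewpoint. Nurisso et al. (2026) studied the connectivity of the corresponding level sets for ReLU networks. The convex function and subspace criterion in Appendix C adapt the methods of Kempf and Ness (1979), King (1994), Klyachko (1998) and Franks (2018). Lindsey and Menon (2025) applied Kempf–Ness theory to balanced linear networks.

## 6 Discussion

For square linear Q-networks under gradient flow with bounded values, balanced layers prevent cumulative rank loss. Gaussian layers with a zero initial output layer permit a collapse exactly from depth five onward. In this model, orthogonal initialization thus gives a guarantee that Gaussian initialization does not.

The example is a worst case. It bootstraps from state-action pairs outside the dataset, and we do not claim that it satisfies the Bellman closure assumption of Kumar et al. Its number of actions and its running time are not quantified. It loses rank without losing accuracy. We leave open whether a problem independent of the initialization can make the collapse permanent, and whether it can occur on-policy. Our results do not address nonlinear networks or finite step sizes.

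# Appendices

## A Proofs of the Lower Bounds

The first lemma is an approximate-balancedness estimate in the style of Arora et al. (2019).

**Lemma A.1.** If all $\|D_j\|\le\Delta$ and $|\theta|\le B$, then $|w|$ and all $\|W_j\|$ are at most a constant $R=R(L,\Delta,B)$.

*Proof.* We have $\|W_j\|^2\le|w|^2+L\Delta$. In
$$|\theta|^2=w^\top W_L\cdots W_1W_1^\top\cdots W_L^\top w,$$
replace $W_1W_1^\top$ by $W_2^\top W_2$. Replace the two resulting factors $W_2W_2^\top$ by $W_3^\top W_3$, and continue. After at most $L^2$ replacements we reach $|w|^{2L+2}$. Hence
$$|\theta|^2\ge|w|^{2L+2}-L^2\Delta(|w|^2+L\Delta)^L,$$
which bounds $|w|$. ∎

**Lemma A.2.** Suppose $w=0$, all $\|D_j\|\le\Delta$, $|y|=1$ and $|W_\phi y|\ge\kappa$. Gradient flow on $\frac12|\theta-y|^2$ converges to $\theta=y$ along a path whose length is bounded in terms of $L,\Delta,\kappa$. At positive times, $0<|\theta|\le2$.

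*Proof.* The loss decreases, strictly at the start, so $0<|\theta|\le2$ at positive times. By Lemma A.1 and multilinearity, the gradient and Hessian of the loss are bounded independently of $d$.

The initial gradient has norm at least $\kappa$. After a constant time, therefore, $|\theta-y|\le1-c$ for a constant $c>0$. From then on $|\theta|\ge c$, so $K\succeq(c/R)^2I$ by (3). The residual decays exponentially, and the speed is at most a constant times the residual. ∎

**Proof of Theorem 3.1.** Balancedness gives $W_\phi W_\phi^\top=A^L$, where $A=W_LW_L^\top=ww^\top-D_L$. Both $A(0)$ and $A(t)$ are positive semidefinite perturbations of $-D_L$ of rank at most one. Interlacing gives
$$\lambda_{i+1}(A(0))\le\lambda_i(-D_L)\le\lambda_i(A(t)),$$
and the same holds with $0$ and $t$ exchanged. This proves the first claim.

Next, $A\succeq ww^\top-w_0w_0^\top$. By Jensen's inequality,
$$|\theta|^2=w^\top A^Lw\ge|w|^2(|w|^2-|w_0|^2)_+^L.$$
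So $|w|^2\le|w_0|^2+|\theta|^{2/N}$. The bound on $\sigma_1$ follows from $A\preceq A(0)+ww^\top$.

In the orthogonal case $A=I+ww^\top$, so $\sigma_2=\dots=\sigma_d=1$. Thus $d-\operatorname{srank}_\delta\le\delta(d-1+\sigma_1)$. ∎

**Proof of Theorem 3.2.** With high probability, $\|D_j\|\le5$, $\|W_j(0)\|_F^2=(1+o(1))d$ and $\|D_1\|_F^2=(2+o(1))d$; see Fact B.1. Taking traces of the $D_j$ gives $\|W_j\|_F^2=\|W_j(0)\|_F^2+|w|^2$.

Put $A=W_1W_1^\top$ and $A'=W_2^\top W_2$. The Powers–Størmer inequality states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for positive semidefinite matrices. Since $\|D_1\|_*\le\sqrt d\,\|D_1\|_F$,
$$\|W_2W_1\|_*\ge\operatorname{tr}(A'^{1/2}A^{1/2})\ge\tfrac12\big(\operatorname{tr}A+\operatorname{tr}A'-\|D_1\|_*\big)\ge\big(1-\tfrac1{\sqrt2}-o(1)\big)d\ge\frac d4.$$
For $N=3$, we conclude by (1) and Lemma A.1.

For $N=4$, the bound $\|W_2W_1\|\le R^2$ shows that at least $d/(8R^2)$ singular values of $W_2W_1$ exceed $1/8$. Also $W_3W_3^\top\succeq W_3(0)W_3(0)^\top$. By the Marchenko–Pastur law, there is $\tau=\tau(R)>0$ such that, with high probability, at most $d/(16R^2)$ singular values of $W_3$ lie below $\tau$. Hence at least $d/(16R^2)$ singular values of $W_\phi$ are at least $\tau/8$. Apply (1) again. ∎

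**Proof of Theorem 3.3(c).** The regression loss is a multiple of $|\theta-\theta^*|^2$. With high probability, the initialization satisfies $|W_\phi\theta^*|\ge1/2$, $\|W_\phi\|_F^2\ge d/2$ and $\|W_\phi\|\le3^L$. In particular, $\|W_\phi\|_*\ge3^{-L}d/2$. By Lemmas A.1 and A.2, the flow converges, $\|W_\phi\|$ stays bounded, and $\|W_\phi\|_*$ changes by $O(\sqrt d)$. Apply (1). ∎

## B Proof of Proposition 4.1

### B.1 The limiting spectra

We use the following standard results. The law $\nu$ is the free difference of two Marchenko–Pastur laws (Nica and Speicher, 1998). The absence of outliers is due to Schultz (2005).

**Fact B.1.** For the Gaussian initialization, the following hold in probability.

- The empirical spectral law of $C=-D_L$ converges to the law $\mu$ on $[0,4]$ with density $f(x)=\pi^{-1}\sqrt{1/x-1/4}$.
- For $j<L$, that of $D_j$ converges to a symmetric law $\nu$ with variance $2$, a density $g$, and support $[-t_*,t_*]$, where $t_*^2=(11+5\sqrt5)/2$. Its Cauchy transform $m(t)$ solves $t=1/m+2m/(1-m^2)$.
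- All eigenvalues lie within $o(1)$ of the respective supports.

Both supports are intervals. So the sorted eigenvalues approach the quantiles uniformly, and all gaps between consecutive eigenvalues are $o(1)$. The same holds for any sublist with the same limiting law.

Let $F(x)=\mu([0,x])$ and $G(t)=\nu([-t,t])$. Integration gives
$$F(2-2\cos\alpha)=(\alpha+\sin\alpha)/\pi.$$
For $0\le t<t_*$, write $m=a-ib$ and $\rho=|m|^2$. The imaginary part of the equation for $m$ gives $4a^2=1-\rho^2$. Thus, as $\rho$ decreases from $1$ to $\sqrt5-2$,
$$t=\frac1\rho\sqrt{\frac{1-\rho}{1+\rho}},\qquad\pi g(t)=b=\sqrt{\rho+\frac{\rho^2-1}4},\qquad G(t)=\frac2\pi\Big(bt+\arctan\frac{\rho(1-\rho)t}{2b}\Big).$$
The last formula comes from the antiderivative $tm+\log((1-m^2)/m)$ of $m$.

Both $F$ and $G$ are concave on $[0,\infty)$. The tangents to $G$ at $\rho=1,\ 0.6,\ 0.4,\ 0.3$, with coefficients rounded up, give
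$$G(t)\le\min\{0.64t,\ \ 0.10+0.43t,\ \ 0.27+0.28t,\ \ 0.49+0.18t\}.\tag{4}$$

Define $\tau(t)=F^{-1}((1+G(t))/2)$ on $[0,t_*]$. Then
$$\tau(t)>t\ \text{ for all }t,\qquad\tau(t)\le t+\tfrac34\ \text{ for }t\ge\tfrac56.\tag{5}$$
For the first claim, $\rho t\le1/(1+\rho)$ gives $\rho t(1+\rho/4)<1$. This says that $g(t)<f(t)$. Integrate the two tails.

For the second claim, $t\ge5/6$ means $\rho\le0.6$. Since $\rho t\ge(1-\rho)(1+\rho^2/2)$,
$$\rho\big(t+\tfrac34\big)\big(1+\tfrac\rho4\big)\ge\big(1-\tfrac\rho4+\tfrac{\rho^2}5\big)\big(1+\tfrac\rho4\big)\ge1.$$
This says that $f(t+3/4)\le g(t)$. The same inequality holds beyond $t_*$, because $t_*+3/4>4$. Integrating gives
$$2F(t+\tfrac34)-1\ge G(t)\qquad(t\ge\tfrac56),\tag{6}$$
which proves the claim.

### B.2 Two couplings

**Lemma B.2.** There are random variables $t,c_1,c_2$ such that $t$ has distribution function $G$, the average of the laws of $c_1$ and $c_2$ is $\mu$, and almost surely
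$$0<c_2<t<c_1,\qquad c_1+c_2<2t.\tag{7}$$

*Proof.* Put $H(x)=2F(x)-G(5x/8)$. By (6), $H\ge1$ on $[2,\infty)$.

On $(0,2]$, the derivative of $H$ has the sign of $\sqrt{1/x-1/4}-\frac58b$, where $b$ is evaluated at $5x/8$. This is positive. For $x\le4/3$, the first term exceeds $0.7$ and $b\le1$. For $4/3\le x\le2$, the first term is at least $1/2$ and $b\le\sqrt{0.44}$.

We claim that
$$H(x)>G\big(\min\{5x/2,\ x+3/4\}\big)\qquad(0<x\le2).\tag{8}$$
By (4), the sum $G(5x/8)+G(\min\{5x/2,x+3/4\})$ has the following affine upper bounds.

| Interval | Affine bound | Its endpoint values, rounded up | Endpoint values of $2F$, rounded down |
|---|---|---|---|
| $[0,1/3]$ | $2x$ | $0,\ 0.667$ | $0,\ 0.724$ |
| $[1/3,1]$ | $0.48+0.68x$ | $0.707,\ 1.160$ | $0.724,\ 1.217$ |
| $[1,2]$ | $0.725+0.45x$ | $1.175,\ 1.625$ | $1.217,\ 1.636$ |

Since $F$ is concave, the endpoint comparisons prove (8).

Draw $t$ from $G$ and set
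$$c_1=\min\{8t/5,\ \tau(t)\},\qquad c_2=H^{-1}(G(t))\in(0,2).$$
Their distribution functions are $\max\{G(5x/8),\,2F(x)-1\}$ and $\min\{H(x),1\}$. These sum to $2F(x)$.

By (5), $t<c_1\le\min\{8t/5,\,t+3/4\}$. By (8), $c_2<\max\{2t/5,\,t-3/4\}$. The two upper bounds sum to $2t$, which proves (7). ∎

**Lemma B.3.** There are $\kappa_0>0$ and a coupling of $c\sim\mu$ and $x_1,\dots,x_{L-1}\sim\nu$ such that, almost surely,
$$c-x_{L-1}-\dots-x_j\ge\kappa_0\qquad(1\le j<L).$$

*Proof.* It suffices to couple $c,x,x'$ so that $c-x$ and $c-x-x'$ are bounded below by a positive constant. We then take $(x_{L-1},x_{L-2},\dots)=(x,x',-x',x',\dots)$.

With probability $1/2$, draw $t$ from $G$ and take $(c,x,x')=(\tau(t),t,-t)$. Both bounds follow from (5) and compactness.

Otherwise, draw $U$ uniformly from $[0,1]$. Let $U'$ be its image under the map that exchanges $[0,\eta]$ and $[1-\eta,1]$ by translation and fixes the rest. With $\varphi(U)=G^{-1}((U+\frac12)\bmod1)$, take
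$$(c,x,x')=\big(F^{-1}(U/2),\ -\varphi(U),\ \varphi(U')\big).$$
Then $c-x\ge\min\{G^{-1}(1/2),F^{-1}(1/4)\}$. The quantity $c-x-x'=c+\varphi(U)-\varphi(U')$ is bounded below as follows:

- For $U\le\eta$, it is at least $\eta$, because $G'\le1$.
- For $\eta<U<1-\eta$, it is at least $F^{-1}(\eta/2)$.
- For $U\ge1-\eta$, it is at least $F^{-1}(1/4)-O(\eta)$.

Choose $\eta$ small. The two cases together have the required marginals. ∎

Given numbers with $c>0$ and positive partial sums as in Lemma B.3, the scalars
$$W_L=\sqrt c,\qquad W_j=\sqrt{c-x_{L-1}-\dots-x_j}\tag{9}$$
satisfy $C=c$ and $D_j=x_j$.

### B.3 A collapsed block

**Lemma B.4.** Let $L\ge4$ and let $(t,c_1,c_2)$ satisfy (7). Prescribe a spectrum for $C$ sufficiently close to $(c_1,c_2)$, and spectra for $D_1,\dots,D_{L-1}$ sufficiently close to $(t,-t)$. Then there are $2\times2$ layers that realize these spectra and satisfy $W_{L-1}W_{L-2}W_{L-3}=0$. The required closeness is uniform on compact subsets of the region (7).

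*Proof.* Suppose $\beta_1>\beta_2$ and $\beta_1\ge x\ge\beta_2\ge x'$. Comparing characteristic polynomials shows that $\operatorname{diag}(\beta)-aa^\top$ has spectrum $(x,x')$ when
$$a_i^2=\frac{|(\beta_i-x)(\beta_i-x')|}{\beta_1-\beta_2}.\tag{10}$$
The signs of the $a_i$ are free, and $|a|^2=\beta_1+\beta_2-x-x'$.

Take $W_L$ diagonal. Since $c_1>t>c_2>-t$, formula (10) realizes the spectrum of $D_{L-1}$ with $W_{L-1}=ne^\top$. Here $n$ is a fixed unit vector, and $e$ is any vector of a prescribed squared norm close to $c_1+c_2$.

Let $(y,y')$ and $(x,x')$ be the prescribed spectra of $-D_{L-2}$ and $D_{L-3}$, in decreasing order. Take $W_{L-2}=\operatorname{diag}(\sqrt{\beta_1},\sqrt{\beta_2})$ and $W_{L-3}=a\tilde n^\top$, with $|\tilde n|=1$. Then
$$-D_{L-2}=\operatorname{diag}(\beta)-ee^\top,\qquad D_{L-3}=\operatorname{diag}(\beta)-aa^\top.$$
Choose $e$ and $a$ by (10). The prescribed norm of $e$ fixes $s=\beta_1+\beta_2$ near $c_1+c_2$. By (7), $\max\{x,y\}<s<x+y$. Both interlacing conditions therefore hold for every $\beta_2\in[0,\ s-\max\{x,y\}]$.

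The triple product vanishes if $\sqrt{\beta_1}e_1a_1+\sqrt{\beta_2}e_2a_2=0$. By (10), a choice of signs achieves this whenever $q(\beta_1)=q(\beta_2)$, where
$$q(\beta)=\beta(\beta-x)(\beta-x')(\beta-y)(\beta-y').$$
At the left end of the interval, $q(\beta_2)=0<q(\beta_1)$. At the right end, $q(\beta_1)=0<q(\beta_2)$. The intermediate value theorem gives a solution.

Finally, $W_{L-3}^\top W_{L-3}$ has one zero eigenvalue and one near $c_1+c_2>t$. So (10) gives a rank-one $W_{L-4}$, whose squared norm is again near $c_1+c_2$. Repeat down to $W_1$. Only finitely many strict linear inequalities in the spectra were used, which gives the uniformity. ∎

### B.4 Assembling the blocks

From each of the $L$ sorted spectra, put every $\lceil2/\varepsilon\rceil$-th eigenvalue in reserve. Both the reserved and the remaining lists have the limiting laws of Fact B.1.

For the remaining lists, choose half as many triples $(t,c_1,c_2)$ satisfying (7), with empirical law converging to that of Lemma B.2. Match their values $c_1,c_2$ in sorted order with the eigenvalues of $C$. Match their values $\pm t$ with the eigenvalues of each $D_j$. All matching errors are uniformly $o(1)$. The region (7) is open and has full probability, so Lemma B.4 applies to all but $o(d)$ triples.

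Add the $o(d)$ unused eigenvalues to the reserve. Its limiting laws are unchanged, and its size is $(1/\lceil2/\varepsilon\rceil+o(1))d$. Match it in the same way to the coupling of Lemma B.3. This gives scalar blocks (9) whose partial sums are at least $\kappa_0/2$.

The direct sum of all blocks has the required spectra, and its feature map has rank at most $\varepsilon d$. About half of the scalar blocks have $c\ge F^{-1}(1/2)$. Hence at least $\varepsilon d/10$ singular values exceed a constant $2\kappa(L)>0$.

To make the layers invertible, perform the construction with the same grouping but with the spectrum of $C-\eta I$, for a sufficiently small $\eta>0$ depending on the initialization. Then add $\eta$ to every squared singular value of every layer. This restores $C$, preserves the other $D_j$, and changes each layer by at most $\sqrt\eta$ in operator norm. For small $\eta$, both conclusions of Proposition 4.1 hold.

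Finally, orthogonal changes of the hidden coordinates turn equality of spectra into equality of the matrices $D_j$. ∎

## C Proof of Proposition 4.2

Rotate the hidden coordinates so that $D_j=\Lambda_j=\operatorname{diag}(\lambda_{j,1}\ge\dots\ge\lambda_{j,d})$. Put $\omega_{j,k}=\lambda_{j,k}-\lambda_{j,k+1}$, with $\lambda_{j,d+1}=0$. For $k<d$, these numbers are nonnegative and uniformly $o(1)$.

Invertible layers correspond bijectively to factorizations $P_j=T_jO_j$, where $O_j$ is orthogonal and $T_j$ is upper triangular with positive diagonal. Let $E_{j,k}$ be the span of the first $k$ rows of $O_j$.

**Step 1: a convex function.** Fix $O=(O_1,\dots,O_L)$. As the $T_j$ vary, the matrices $\Gamma_j=P_j^\top P_j$ range over all positive definite matrices. With $\Gamma_0=I$, define
$$\Psi_O=\sum_j\operatorname{tr}(\Gamma_{j-1}^{-1}\Gamma_j)+\sum_{j,k}\omega_{j,k}\log\det(\Gamma_j|_{E_{j,k}})=\sum_j\|W_j\|_F^2+2\sum_{j,i}\lambda_{j,i}\log(T_j)_{ii}.$$
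The restriction is that of a quadratic form. In the direction $\dot T_j=A_jT_j$, with $A_j$ upper triangular, the derivative is $2\sum_j\operatorname{tr}A_j(\Lambda_j-D_j(W))$. So the critical points are exactly the points of $\mathcal M$ with orthogonal part $O$.

Consider a geodesic $\Gamma_j(t)=R_j^*e^{tH_j}R_j$, with $H_j$ real diagonal. Each trace in $\Psi_O$ is a nonnegative combination of exponentials in $t$. So is each determinant, by Cauchy–Binet, and its logarithm is therefore convex. The terms with $k=d$ are linear in $t$. For the first $j$ with $H_j\ne0$, the trace term has positive second derivative.

Thus $\Psi_O$ has at most one critical point, and that point is a nondegenerate minimum. By the implicit function theorem, $\mathcal M$ is homeomorphic to the open set $\mathcal O\subset O(d)^L$ on which a critical point exists.

**Step 2: a criterion for existence.** For a chain $U_1\subset\dots\subset U_L\subset\mathbb C^d$, put
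$$\deg_O(U)=\sum_{j,k}\omega_{j,k}\dim(U_j\cap E_{j,k}),$$
with $E_{j,k}$ complexified. We claim that $O\in\mathcal O$ if and only if every nonzero chain has negative degree.

Extend $\Psi_O$ to positive definite Hermitian matrices, where the convexity argument is unchanged. Consider a ray $\Gamma_j=e^{tH_j}$, with $H_j$ Hermitian and $H_0=0$. Let $U_j(\tau)$ be the spectral subspace of $H_j$ for eigenvalues at most $\tau$.

The trace terms grow exponentially unless $U_{j-1}(\tau)\subset U_j(\tau)$ for all $j$ and $\tau$. If these inclusions hold, the trace terms are bounded and all $H_j\preceq0$. A basis of $E$ adapted to the subspaces $E\cap U_j(\tau)$ then shows that $\log\det(e^{tH_j}|_E)$ has asymptotic slope $-\int_{-\infty}^0\dim(E\cap U_j(\tau))\,d\tau$. The slope of $\Psi_O$ is therefore
$$-\int_{-\infty}^0\deg_O(U(\tau))\,d\tau.$$

If all nonzero chains have negative degree, the convex function $\Psi_O$ tends to infinity on every real ray, so it has a real minimum. Conversely, a real critical point is also a Hermitian critical point, because $\Psi_O$ is invariant under conjugation. It is nondegenerate, so $\Psi_O$ grows at least linearly on every ray. Taking $-H_j$ to be the projection onto $U_j$ gives $\deg_O(U)<0$. This proves the claim.

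For fixed dimensions of the $U_j$, the conditions $\dim(U_j\cap E_{j,k})\ge n_{j,k}$ are Zariski closed, and the chains form a complex projective variety. Projection along a projective variety preserves Zariski closedness. Since $\omega_{j,k}\ge0$ for $k<d$, the complement of $\mathcal O$ is a finite union of such projections. It is therefore an algebraic subset of $O(d)^L$.

**Step 3: generic points have slack.** Define $\mathcal O'$ in the same way, with $\Lambda_{L-1}$ replaced by $\Lambda_{L-1}+(\kappa_0/2)I$. Match the entire spectra to the coupling of Lemma B.3. The shifted partial sums are at least $\kappa_0/2-o(1)$, so (9) shows that $\mathcal O'$ is nonempty.

Changing the signs of rows preserves all $E_{j,k}$. Hence $\mathcal O'$ meets every component of $O(d)^L$. Its complement is algebraic, so it is dense.

Let $O\in\mathcal O'$. By Step 2, every chain with $U_{L-1}\ne0$ has $\deg_O(U)<-\kappa_0/2$ for the original weights. A nonzero chain with $U_{L-1}=0$ has negative degree for every $O$, since its degree is a sum of eigenvalues of $-C$.

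Now rotate rows $k$ and $k+1$ of one $O_j$ through any angle. Only $E_{j,k}$ changes, and $\dim(U_j\cap E_{j,k})$ changes by at most one. Every degree therefore changes by at most $\omega_{j,k}<\kappa_0/2$. Thus *any single adjacent rotation takes a point of $\mathcal O'$ to a point of $\mathcal O$.*

**Step 4: connecting two points.** Let $O^0,O^1\in\mathcal O$ lie in the same component of $O(d)^L$. After a small move within $\mathcal O$, we may assume $O^0\in\mathcal O'$.

By Givens elimination, there is a fixed word of adjacent rotations whose product covers $SO(d)^L$ as its angles vary. Apply a prefix of this word to $O^0$. The angles for which the result leaves $\mathcal O'$ form a real-analytic set. This set omits zero, so it is null.

Choose angles outside these finitely many null sets, with the full product close to $O^1$. Perform the rotations one at a time. By Step 3 the path stays in $\mathcal O$, and by openness it can be continued to $O^1$. So the signs of the $\det P_j$ distinguish exactly the components of $\mathcal M$.

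Changing the sign of one coordinate in hidden layer $j$ flips $\det P_j$ alone. It preserves the diagonal matrices $D_j$ and the singular values of $W_\phi$. These maps permute the components transitively. ∎

## D Proof of Proposition 4.3

For matrices $A=(A_1,\dots,A_L)$, with $A_0=0$, define the linear operator
$$Y_Az=\big((A_jW_j-W_jA_{j-1})_{j\le L},\ -A_L^\top w\big).$$
Its adjoint is $Y_{A^\top}$. When the hidden layers are invertible, $A\mapsto Y_Az$ is injective. By dimension count, its image is the orthogonal complement of all the $X_u(z)$.

For symmetric $A_j$, the vector $Y_Az$ is the gradient of $-\frac12\sum_j\operatorname{tr}A_jD_j$. So $z\mapsto(D_j)_j$ is a submersion at these points, also when restricted to $w=0$.

Let $\Omega$ be the manifold of weights with the given $D_j$, invertible hidden layers and $|\theta|<1$. The orbit theorem (Sussmann, 1973) says that the points reachable from a given point by concatenating flows of the $X_u$ in $\Omega$ form an immersed submanifold. Its tangent spaces contain the $X_u$ and are carried to one another by the flows. Backward flows are training trajectories too, since $X_{-u}=-X_u$.

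Call $z\in\mathcal M$ *regular* if every nontrivial linear combination of $\Gamma_2^{-1},\dots,\Gamma_L^{-1}$ has rank greater than $4L$.

**Lemma D.1.** The orbit of a regular point is open in $\Omega$.

*Proof.* Let $\xi$ be orthogonal to the orbit at that point. Transport it along the flow of $X_u$ by $\dot\xi=-(\nabla X_u)\xi$, where $\nabla X_u$ is the symmetric Hessian of $\langle\theta,u\rangle$. It remains orthogonal to the orbit. Hence $\xi=Y_Az$ for a unique, smoothly varying $A$.

Differentiating $\langle X_u,Y_Az\rangle=0$ in $z$ gives $(\nabla X_u)Y_Az=-Y_{A^\top}X_u$. With $S_j=A_j-A_j^\top$, the transport equation becomes
$$Y_{\dot A}z=-Y_SX_u.\tag{11}$$
The left side is orthogonal to every $X_v$. Expanding $\langle Y_SX_u,X_v\rangle=0$ for all $u,v$ gives
$$P_L^\top S_LP_L+\sum_{j<L}|b_{j+1}|^2P_j^\top S_jP_j=0.\tag{12}$$
This identity holds along every concatenation of flows.

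Flow along $X_v$ for time $s$, then along $X_u$ for time $t$. At $s=t=0$, all $b_j$ vanish. So $S_L=0$ there by (12), and the first derivatives of $W_j$ and $A_j$ vanish by (2) and (11). Also $|b_j|^2=\theta^\top\Gamma_j^{-1}\theta$, and $\theta=\Gamma_L(sv+tu)$ to first order. Applying $\partial_s\partial_t$ to (12) at zero gives
$$P_L^\top(\partial_s\partial_tS_L)P_L+2\sum_{j<L}\big(v^\top\Gamma_L\Gamma_{j+1}^{-1}\Gamma_Lu\big)P_j^\top S_jP_j=0.\tag{13}$$

The hidden-layer components of (11) read
$$(\partial_tA_j)W_j=W_j\,\partial_tA_{j-1}-S_jb_j(P_{j-1}u)^\top+b_j(P_{j-1}u)^\top S_{j-1}.$$
Solve this recursion and differentiate in $s$ at zero. Only the derivatives of the $b_j$ contribute. Thus $\partial_s\partial_tA_L$ is a sum of at most $2L$ matrices $Mvu^\top M'$, with $M,M'$ independent of $u$ and $v$. Each entry of the first term of (13) is therefore a bilinear form in $(u,v)$ of rank at most $4L$.

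It follows that $\sum_{j<L}(P_j^\top S_jP_j)_{ab}\,\Gamma_{j+1}^{-1}$ has rank at most $4L$ for every entry $(a,b)$. Regularity forces all $S_j=0$. So $A$ is symmetric and $\xi$ is normal to $\Omega$. The orbit has full dimension. ∎

Symmetric matrices of rank at most $4L$ have codimension $\binom{d-4L+1}2$. The map from invertible layers to $(\Gamma_j^{-1})_j$ is a submersion. The irregular layers thus form a relatively closed semialgebraic set of codimension at least $\binom{d-4L+1}2-L$. This is at least two for large $d$.

By the dimension formula for semialgebraic fibres, this set has codimension at least two in $\mathcal M$ for almost every value of $(D_j)_j$. The law of $(D_j)_j$ is absolutely continuous, because the map to it is a submersion. So, almost surely, the initialization is regular, and the regular points of its component form a connected dense set.

By Lemma D.1, this connected set is covered by disjoint open orbits. It therefore lies in a single orbit. ∎

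## E Proof of Proposition 4.4

In this appendix, constants may depend on $d$, $p$ and $\mathcal Z$.

**Step 1: turning the path into a vector field.** Lifts are continuous in $\dot p\in L^1$, uniformly over $\mathcal Z$. We may therefore replace $p$ by a nearby smooth path with three properties.

1. The vector $r=\dot p(0)$ satisfies $\langle r,\theta^*\rangle>0$ and is not parallel to $\theta^*$. Choose a positive definite $M$ with $M\theta^*=r$.
2. Near its end, $p$ approaches $\theta^*$ along a line parallel to an eigenvector of $M$.
3. The map $p/|p|$ extends to a smooth embedding of $[0,1]$ in the unit sphere.

The first two require changes only near the endpoints. For the third, write $p(t)=t\psi(t)$ and perturb $\psi$ into general position. This is possible because the sphere has dimension at least three.

Reparametrize the last segment over infinite time, so that eventually $\dot p=r-Mp$. On the rays through the path, define a positively homogeneous map $v$ by
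$$v(p(t))=\dot p(t)-r.$$
Its restriction to the spherical arc is smooth. At the initial end, this holds because $\dot p(t)-r$ and $|p(t)|$ are both $t$ times a smooth function, the latter nonzero. At the final end, $v(\theta)=-M\theta$.

Extend $v$ smoothly to the sphere, keeping it equal to $-M\theta$ near $\theta^*$, and then extend it homogeneously. The result is Lipschitz. The path solves $\dot p=r+v(p)$, and $r+v(\theta^*)=0$.

**Step 2: the MDP.** For large $\Lambda$, all the functions $\Lambda|\theta|\pm v_i(\theta)$ are convex. Indeed, their Hessians annihilate the radial direction, and the Hessian of $|\theta|$ is positive definite on its orthogonal complement. For small $h>0$, the convex homogeneous functions
$$f_i^\pm(\theta)=\pm\theta_i+h\big(\Lambda|\theta|\pm v_i(\theta)\big)$$
are therefore maxima of the linear forms given by their gradients. These gradients equal $\pm e_i+O(h)$.

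Keep only the gradients at a fine finite net of the sphere that contains $\theta^*$. The error in the maximum is $O(|\theta-\theta^*|^2)$ near $\theta^*$, and is uniformly small on $\{|\theta|\le3\}$. For a fine enough net, it is at most $h^2|\theta-\theta^*|$ on that ball.

For each $i$ and each sign, create a state with one action, input $\pm e_i$ and reward $\pm hr_i-h\Lambda$. It leads to a second state with one action for each retained gradient of $f_i^\pm$. The input $x$ of that action is the gradient divided by $\gamma$. The action pays $\langle\theta^*,x\rangle$ and ends the episode. The dataset consists of the $2d$ first transitions.

If the previous value function has coefficient vector $\theta$, the targets are
$$y_i^\pm=\pm\big(\theta_i+h(r_i+v_i(\theta))\big)+h\Lambda(|\theta|-1)+O(h^2|\theta-\theta^*|).$$
At $\theta=\theta^*$ they equal $\pm\theta_i^*$. Thus $Q^*=\langle\theta^*,x\rangle$ everywhere, and for small $h$ this is an offline problem for $\theta^*$.

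**Step 3: the iterates.** As a function of the new coefficient vector $\theta'$, the squared error is a multiple of $|\theta'-(y^+-y^-)/2|^2$ plus a constant. As long as each fit attains its minimum,
$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+h\big(r+v(\theta_k)\big)+O(h^2|\theta_k-\theta^*|).$$
This is Euler's method for the differential equation of Step 1. As $h\to0$, its interpolating polygon and the polygon's derivative converge uniformly to $p$ and $\dot p$ on bounded time intervals.

Near $\theta^*$, each step contracts $|\theta_k-\theta^*|$ by a factor at most $1-ch$, for some $c>0$. The remaining length is then $O(|\theta_k-\theta^*|)$. Hence $\theta_k\to\theta^*$, and the polygon's derivative converges to $\dot p$ in $L^1([0,\infty))$.

On a compact neighbourhood of the lifts from $\mathcal Z$, the matrix $K$ is uniformly positive definite. A fit started near a lift, with small displacement $\Delta\theta_k=\theta_{k+1}-\theta_k$, converges exponentially to its minimum along a path of length $O(|\Delta\theta_k|)$. Integrating $\dot z=X_{K^{-1}\dot\theta}$ along that path gives
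$$z_{k+1}=z_k+X_{K(z_k)^{-1}\Delta\theta_k}(z_k)+O(|\Delta\theta_k|^2).$$
The lift of the polygon satisfies the same relation.

We have $\sum_k|\Delta\theta_k|=O(1)$ and $\sum_k|\Delta\theta_k|^2=O(h)$. By induction and the discrete Grönwall inequality, the iterates stay in the neighbourhood and remain within $O(h)$ of the polygon's lift, uniformly over $\mathcal Z$. They converge because their total displacement is finite. For small $h$, we also have $|\theta|\le3$ throughout every fit. Taking $h$ small enough proves the proposition. ∎
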